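\documentclass[oneside,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Om}{\Omega}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\wi}{W^{1,\infty}(\Omega)}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}
\newcommand{\wq}{w^*_{seq}}
\newcommand{\e}{\varepsilon}
\newcommand{\bv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\supess}{ess\,sup}

\title[Scalar functionals without growth conditions]{The role of singular measures in the relaxation of scalar functionals without growth conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

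\begin{document}

\begin{abstract}
We study the functionals $\int_\Om f(x,Du)\,dx$ and $\supess_\Om f(x,Du)$ of a scalar Lipschitz function $u$ on $\Om\subset\R^N$, where $f$ is only Borel and may take the value $+\infty$. We prove that their lower semicontinuous envelopes, and their $\Gamma$-limits for the uniform convergence, have the form
$$\int g(x,D_\mu u)\,d\mu\qquad\hbox{and}\qquad \mu\hbox{-}\supess g(x,D_\mu u).$$
Here $\mu$ is a finite, possibly singular measure, $D_\mu$ is the gradient with respect to $\mu$, and $g$ is convex or level convex, respectively. Growth conditions are replaced by a nondegeneracy condition, which cannot be omitted: in the integral case the limit must be finite at $N+1$ suitable functions. We obtain an exact description of the nondegenerate $\Gamma$-limits of scalar variational integrals. We also show that a stationary ergodic scalar integrand homogenizes on convex domains as soon as it is superlinear and has finite mean at one slope.
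\end{abstract}

\maketitle

\noindent{\it Mathematics Subject Classification}: 49J45, 35B27, 28A33.

\noindent{\it Keywords}: supremal functionals, unbounded functionals, relaxation, $\Gamma$-convergence, integral representation, homogenization.

{\small\tableofcontents}

\section{Introduction}

This paper concerns the two model functionals of the scalar Calculus of Variations,
$$I_f(u)=\int_\Om f(x,Du)\,dx,\qquad S_f(u)=\supess_{x\in\Om}f(x,Du(x)),\qquad u\in\wi .$$
The set $\Om\subset\R^N$ is a bounded Lipschitz domain. The Borel function $f$ takes values in $[0,+\infty]$ for $I_f$ and in $\overline\R$ for $S_f$. We ask what relaxation and $\Gamma$-convergence produce when $f$ is not assumed to be convex, continuous or bounded from above. In this generality the supremal problem is a special case of the integral one, because $S_f(u)\le\lambda$ means that an integral with values in $\{0,+\infty\}$ vanishes.

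The relaxation of $S_f$ is supremal when $f$ is continuous and coercive \cite{P}. For measurable, $1$-homogeneous supremands, Garroni, Ponsiglione and Prinari \cite{GPP} identified the $\Gamma$-limits with the difference quotients of geodesic distances, and showed that some of these are not supremal. Gelli and Prinari \cite{GP} treated Borel supremands. They proved under mild assumptions that the relaxed functionals are level convex. They also described the sublevel sets through the intrinsic distances $\sup\{u(x)-u(y):S_f(u)\le\lambda\}$, when these are equivalent to the Euclidean one. This description is nonlocal, and they point out that a supremal representation is missing.

For integrals, the classical compactness and representation theorems \cite{BDM,DM} rest on an upper bound such as $f\le a(x)+b|\xi|^p$. Carbone and Sbordone \cite{CS} allowed weights that are merely bounded in $L^1$, and integrals with respect to a measure then appear on smooth functions. For quadratic energies the theory of Dirichlet forms is available \cite{M,BC}. Integrands taking the value $+\infty$ are treated in \cite{CDA}, where the limit densities do not depend on $x$. We know of no representation theorem for general $x$-dependent limits of such integrands. None can hold with the Lebesgue measure, even for a relaxation (Example \ref{ex1}).

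Our main result is that the Lebesgue measure is the only thing that has to be given up. Let $F$ be a relaxation or a uniform $\Gamma$-limit of arbitrary functionals $I_f$. Suppose that $F$ is finite at $N+1$ linear functions with affinely independent slopes, possibly after adding a fixed function to each of them. Then
$$F(u)=\int_{\Ob}g(x,D_\mu u)\,d\mu\qquad\forall u\in\wi$$
for a finite measure $\mu$ and a convex integrand $g$. Conversely, every nondegenerate functional of this form which is lower semicontinuous for the uniform convergence is a $\Gamma$-limit of smooth, uniformly convex integrals (Theorem \ref{integral}). In the supremal case we obtain the local formula $\mu\hbox{-}\supess g(x,D_\mu u)$ (Theorem \ref{supremal}). It holds for all three topologies considered in \cite{GP} and under either set of hypotheses made there. For $L^1$-convergence we deduce a compactness theorem with no upper growth condition (Corollary \ref{compact}).

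The usual localization method is not available, since a cut-off between two functions of finite energy may have infinite energy. We glue functions by maxima and minima, as is done in \cite{GPP,GP}, and use only the identities
$$F(u+c)=F(u),\qquad F(u\vee v)+F(u\wedge v)=F(u)+F(v).$$
Together with lower semicontinuity they characterize our class (Theorem \ref{abstract}). The central step is a packing inequality, proved by cutting and reassembling finely spaced vertical translates of graphs. A first duality argument turns it into energy measures, and a second one into the vector fields that generate $\mu$ and $g$.

The same gluing gives a homogenization theorem for random integrands with no convexity and no growth bound from above (Theorem \ref{homog}). Dal Maso and Modica \cite{DMM} required convexity and standard growth. The extensions in \cite{DG,RS,APS} cover systems, which we do not, but they assume that the integrand is convex or comparable to a convex function.

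Several ingredients have precedents. Gradients with respect to a measure come from \cite{BBS,BCJ}, and the representation of convex functionals by suprema of measures goes back to \cite{BV}. Submodularity and invariance under constants are known to force convexity \cite{MM}. Functionals satisfying the second identity above are also called valuations; finite, continuous and invariant ones on Lipschitz functions are studied in \cite{CPTV}. Sasaya \cite{S} constructed energy measures for strongly local $p$-homogeneous forms satisfying Clarkson's inequalities. Our packing inequality resembles the multimorphism inequalities of \cite{ZCJ} and the contraction property of \cite{KS}.

Section \ref{prel} contains the preliminaries and Section \ref{main} the statements. Section \ref{tools} develops the packing inequality and its consequences, and Section \ref{proofs} contains the proofs of the main results. Section \ref{further} treats non-Lipschitz functions and $L^1$-convergence. Section \ref{examples} collects examples.

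\section{Notations and preliminary results}\label{prel}

The set $\Om\subset\R^N$ is open, bounded and connected, with Lipschitz boundary. We identify $\wi$ with the Lipschitz functions on $\Ob$. We write $C^1=C^1(\R^N)$, $u_\xi(x)=\xi\cdot x$, $\one=(1,\dots,1)$ and $|y|_\infty=\max_j|y_j|$. Measures are finite Borel measures on $\Ob$, positive unless otherwise stated. A \emph{partition of unity} is a family of $C^1$ functions, nonnegative on $\Ob$, with sum $1$ and finitely many nonzero members. The \emph{indicator} of a set equals $0$ on the set and $+\infty$ outside it.

A \emph{convex integrand} is a Borel function $g:\Ob\times\R^N\to[0,+\infty]$ such that each $g(x,\cdot)$ is convex and lower semicontinuous (l.s.c.). A \emph{level convex supremand} is a Borel function $g:\Ob\times\R^N\to\overline\R$ such that each $g(x,\cdot)$ has closed convex sublevel sets.

\subsection{Lower semicontinuous envelopes and $\Gamma$-convergence}
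As in \cite{GP}, we use on $\wi$ the uniform topology $\tau_\infty$, the weak$^*$ topology $w^*$, and the topology $\wq$ whose closed sets are the sequentially weak$^*$ closed ones. For any of them, $\Gamma_\tau(F)$ is the greatest $\tau$-l.s.c. functional below $F$.

Recall that $u_n\ws u$ if and only if $u_n\to u$ uniformly with bounded gradients. Hence $\tau_\infty$-l.s.c. functionals are $\wq$-l.s.c. By the Krein--\v Smulian theorem (see \cite[Proposition 2.13]{GP}),
\begin{equation}\label{KS}
\Gamma_{\wq}(F)\hbox{ has convex sublevel sets}\ \Longrightarrow\ \Gamma_{\wq}(F)=\Gamma_{w^*}(F).
\end{equation}
We use $\Gamma$-convergence only in separable metric spaces, where it has the usual sequential description and the compactness and Urysohn properties \cite[Chapter 8]{DM}. The $\Gamma(\tau_\infty)$-limit of the constant sequence $F$ is $\Gamma_{\tau_\infty}(F)$.

\subsection{The gradient with respect to a measure}
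We recall the construction of \cite{BCJ}; for the related pointwise theory see \cite{AM}. Given a measure $\mu$, let $X_\mu$ be the set of $\sigma\in L^1(\mu;\R^N)$ such that
$$\int\sigma\cdot Dz_n\,d\mu\to0\qquad\hbox{whenever } z_n\in C^1,\ z_n\ws0\hbox{ in }\wi .$$
This is a closed subspace. By the Leibniz rule it is stable under multiplication by $C^1$ functions, hence by bounded Borel functions. Therefore $X_\mu$ consists of the integrable sections of a Borel field of subspaces $T_\mu(x)\subset\R^N$, spanned by the values of a dense sequence in $X_\mu$. Let $P_\mu(x)$ be the orthogonal projection onto $T_\mu(x)$.

For $u\in\wi$, extension and mollification give $z_n\in C^1$ with $z_n\ws u$ and $\|Dz_n\|_\infty\le C_\Om\|Du\|_\infty$. By the definition of $X_\mu$, the fields $P_\mu Dz_n$ converge weakly$^*$ in $L^\infty(\mu;\R^N)$. The limit is the same for all sequences in $C^1$ converging weakly$^*$ to $u$, and we call it $D_\mu u$. For the Lebesgue measure this is $Du$. For the length measure on a segment it is the derivative along the segment.

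\begin{lemma}\label{grad}
The linear operator $D_\mu$ has the following properties.
\begin{enumerate}
\item If $u_n\ws u$, then $D_\mu u_n\ws D_\mu u$ in $L^\infty(\mu;\R^N)$.
\item $D_\mu u=D_\mu v$ $\mu$-a.e. on $\{u=v\}$.
\item If $\mu'\ll\mu$, then $D_{\mu'}u=D_\mu u$ $\mu'$-a.e.
\item Let $\nu$ be a sequentially weak$^*$ continuous linear functional on $\wi$. Suppose that $\nu(z)=\int\sigma\cdot Dz\,d\mu$ for all $z\in C^1$, with $\sigma\in L^1(\mu;\R^N)$. Then $\sigma\in X_\mu$, and for $u\in\wi$, $\phi\in C^1$,
$$\nu(\phi u)-\int u\,\sigma\cdot D\phi\,d\mu=\int\phi\,\sigma\cdot D_\mu u\,d\mu .$$
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It suffices to test against $\sigma\in X_\mu$. Choose $z_n\in C^1$ with bounded gradients such that $\|z_n-u_n\|_\infty\to0$ and $\int\sigma\cdot(Dz_n-D_\mu u_n)\,d\mu\to0$. Then $z_n\ws u$, and the claim follows.

(2) We may take $v=0$. The chain rule for $C^1$ functions passes to the limit. Apply it to $\frac1n\arctan(nu)\ws0$. By (1), $(1+n^2u^2)^{-1}D_\mu u\ws0$, so $D_\mu u=0$ on $\{u=0\}$.

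(3) If $\mu'=a\mu$, then $\sigma\in X_{\mu'}$ exactly when $a\sigma\in X_\mu$. Hence $P_{\mu'}=P_\mu$ $\mu'$-a.e.

(4) The first claim holds by definition. The identity is true for $u\in C^1$ and passes to weak$^*$ limits.
\end{proof}

\subsection{Modular functionals}
\begin{defn}
Let $V=\wi$ or $V=C(\Ob)$. A functional $F:V\to[0,+\infty]$ is \emph{modular} if for all $u,v\in V$ and $c\in\R$
$$F(u+c)=F(u),\qquad F(u\vee v)+F(u\wedge v)=F(u)+F(v).$$
It is \emph{nondegenerate} if there are $u_*\in\wi$ and affinely independent $\xi_0,\dots,\xi_N\in\R^N$ such that
\begin{equation}\label{ND}
F(u_*+u_{\xi_i})<+\infty,\qquad i=0,\dots,N .
\end{equation}
A functional $F:V\to\overline\R$ is \emph{sup-modular} if $F(u+c)=F(u)$ and $F(u\vee v)\vee F(u\wedge v)=F(u)\vee F(v)$. It is \emph{nondegenerate at all levels} if the indicator of $\{F\le\lambda\}$ is nondegenerate for every $\lambda>\inf F$.
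\end{defn}

Every $I_f$ is modular and every $S_f$ is sup-modular, since almost everywhere the pair $(D(u\vee v),D(u\wedge v))$ is a permutation of $(Du,Dv)$. The indicator of a sublevel set of a sup-modular functional is modular.

\begin{prop}\label{stable}
On $\wi$, modularity and sup-modularity are preserved by $\Gamma(\tau_\infty)$-limits and by the envelope $\Gamma_{\wq}$.
\end{prop}

\begin{proof}
Write $\oplus$ for $+$ or $\vee$. Invariance under constants is clearly preserved. Let $F$ be the $\Gamma$-limit of $F_n$. Taking the maximum and the minimum of recovery sequences for $u$ and $v$ gives
$$F(u\vee v)\oplus F(u\wedge v)\le F(u)\oplus F(v).$$

For the opposite inequality let $a_n\to u\vee v$ and $b_n\to u\wedge v$ uniformly. Set
$$\delta_n=\|a_n-u\vee v\|_\infty+\|b_n-u\wedge v\|_\infty+\tfrac1n,\qquad e_n=(a_n-b_n-\delta_n)^+ .$$
Then $e_n=0$ on $\{|u-v|\le\frac1n\}$. Let $\chi_n$ be Lipschitz, equal to $1$ on $\{u-v\ge\frac1n\}$ and to $0$ on $\{u-v\le-\frac1n\}$. We have $\chi_ne_n\to(u-v)^+$ uniformly. Hence
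$$u_n=b_n+\chi_ne_n\to u,\qquad v_n=a_n-\delta_n-\chi_ne_n\to v .$$
At each point $(u_n,v_n)$ is a permutation of $(a_n-\delta_n,b_n)$. The two pairs thus have the same maximum and minimum, and
$$F_n(u_n)\oplus F_n(v_n)=F_n(a_n)\oplus F_n(b_n).$$
It remains to choose recovery sequences as $a_n$ and $b_n$.

Both constructions preserve bounds on the gradients. So if $H$ is modular, or sup-modular, the same is true of
$$H^-(u)=\inf\{\liminf H(u_n):u_n\ws u\}.$$
Given such a functional $F$, consider all $H$ of the same type with $\Gamma_{\wq}(F)\le H\le F$. This class is stable under $H\mapsto H^-$ and under infima of chains. By Zorn's lemma it has a minimal element. That element satisfies $H=H^-$, so it is $\wq$-l.s.c. and equals $\Gamma_{\wq}(F)$.
\end{proof}

\section{Main results}\label{main}

In the first two statements, $\tau$ is any of the topologies $\tau_\infty,w^*,\wq$.

\begin{thm}\label{integral}
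Let $F:\wi\to[0,+\infty]$ be nondegenerate.
\begin{enumerate}
\item Assume that $F=\Gamma_\tau(I_f)$ or $F=\Gamma(\tau_\infty)\hbox{-}\lim I_{f_n}$, with Borel functions $f,f_n:\Om\times\R^N\to[0,+\infty]$. Then there are a measure $\mu$ and a convex integrand $g$ such that
\begin{equation}\label{repI}
F(u)=\int_{\Ob}g(x,D_\mu u)\,d\mu\qquad\forall u\in\wi .
\end{equation}
\item Conversely, if $F$ has the form \eqref{repI} and is $\tau_\infty$-l.s.c., then $F=\Gamma(\tau_\infty)\hbox{-}\lim I_{f_n}$. The integrands $f_n$ can be taken nonnegative and smooth on $\Ob\times\R^N$, with $\alpha_n{\rm Id}\le D^2_\xi f_n\le\beta_n{\rm Id}$ for some $\alpha_n,\beta_n>0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{supremal}
Let $F=\Gamma_\tau(S_f)$ or $F=\Gamma(\tau_\infty)\hbox{-}\lim S_{f_n}$, with Borel functions $f,f_n:\Om\times\R^N\to\overline\R$. If $F$ is nondegenerate at all levels, there are a measure $\mu$ and a level convex supremand $g$ such that
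\begin{equation}\label{repS}
F(u)=\mu\hbox{-}\supess_{x\in\Ob}g(x,D_\mu u(x))\qquad\forall u\in\wi .
\end{equation}
\end{thm}

\begin{rem}
A $\Gamma$-limit of integrals is nondegenerate as soon as $\sup_n\int_\Om f_n(x,\xi_i)\,dx<+\infty$ for $N+1$ affinely independent slopes $\xi_i$.

Theorem \ref{supremal} covers both situations considered in \cite{GP}. In the first, the intrinsic distances are equivalent to the Euclidean one, and then $\Gamma_\tau(S_f)(u_\xi)\to\inf S_f$ as $\xi\to0$ \cite[Theorems 3.1 and 4.6]{GP}. In the second, $\lim_n\limsup_{\xi\to0}S_f(u_n+u_\xi)=\inf S_f$ for some sequence $(u_n)$. Either property makes $\Gamma_\tau(S_f)$ nondegenerate at all levels.
\end{rem}

Both theorems rest on the following characterization. It assumes no convexity, and it involves a single functional, with no dependence on a variable subset of $\Om$.

\begin{thm}\label{abstract}
\begin{enumerate}
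\item A nondegenerate $F:\wi\to[0,+\infty]$ has the form \eqref{repI} if and only if it is modular and $\wq$-l.s.c.
\item A functional $F:\wi\to\overline\R$, nondegenerate at all levels, has the form \eqref{repS} if and only if it is sup-modular and $\wq$-l.s.c.
\end{enumerate}
\end{thm}

For the last result, let $(\vartheta_x)_{x\in\R^N}$ be a jointly measurable, measure preserving, ergodic action on a probability space $(\Sigma,\mathcal F,\mathbb P)$. Let $W:\Sigma\times\R^N\to[0,+\infty]$ be jointly measurable. For a bounded open set $A$ put
$$F_\e^\omega(u,A)=\int_AW(\vartheta_{x/\e}\omega,Du)\,dx\quad\hbox{if }u\in W^{1,1}(A),$$
and $F_\e^\omega(u,A)=+\infty$ on the rest of $L^1(A)$. For an open rectangle $Q$ and $\eta\in\R^N$ put
$$s_\eta(\omega,Q)=\sup_{u\in W^{1,1}(Q)}\Big\{\int_Q\eta\cdot Du\,dx-F^\omega_1(u,Q)\Big\}.$$

\begin{thm}\label{homog}
Assume that $W(\cdot,\xi_0)\in L^1(\Sigma)$ for one $\xi_0\in\R^N$. Assume also that for every $M\in\mathbb N$ there is $a_M\in L^1(\Sigma)$ with
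\begin{equation}\label{superlin}
W(\omega,\xi)\ge M|\xi|-a_M(\omega)\qquad\forall(\omega,\xi).
\end{equation}
Then $\Lambda(\eta)=\lim_{R\to\infty}R^{-N}\,\mathbb E\,s_\eta(\cdot,(0,R)^N)$ defines a finite convex function. Let $W_{\rm hom}=\Lambda^*$ be its Legendre transform. Almost surely, for every bounded convex open set $A$, the functionals $F^\omega_\e(\cdot,A)$ $\Gamma$-converge in $L^1(A)$, as $\e\to0$, to
$$F_{\rm hom}(u,A)=\int_AW_{\rm hom}(Du)\,dx\quad\hbox{if }u\in W^{1,1}(A),\qquad+\infty\hbox{ otherwise}.$$
\end{thm}

No boundary conditions are imposed in this statement. It cannot be reduced to the convex case by replacing $W$ with its convex envelope (Example \ref{ex3}).

\section{A packing inequality and related results}\label{tools}

In this section $V=\wi$ with weak$^*$ convergence, or $V=C(\Ob)$ with uniform convergence. The functional $F:V\to[0,+\infty]$ is modular and sequentially l.s.c., and $\mathcal D=\{F<+\infty\}$.

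A \emph{stack} of order $k\ge1$, with \emph{sheets} $w_0,\dots,w_{k-1}\in V$, is the function
$$K(x,t)=\sum_{i=0}^{k-1}\lfloor t+w_i(x)\rfloor,\qquad(x,t)\in\Ob\times\R .$$
Note that $K(x,t+1)=K(x,t)+k$. We extend the sheets to all $i\in\Z$ by $w_{i+k}=w_i+1$, and call them \emph{sorted} if $w_i\le w_{i+1}$ for all $i$. For sorted sheets,
\begin{equation}\label{sheets}
t+w_i(x)\ge0\iff K(x,t)+i\ge0 .
\end{equation}
Indeed, let $j$ be the least index with $t+w_j(x)\ge0$. Then $\lfloor t+w_i(x)\rfloor=\lfloor(i-j)/k\rfloor$, and summing over $0\le i<k$ gives $K(x,t)=-j$.

Conversely, let $K$ be integer valued, nondecreasing and right continuous in $t$, with $K(x,t+1)=K(x,t)+k$. Then \eqref{sheets} defines a sorted sequence with $w_{i+k}=w_i+1$. If these functions belong to $V$, the same computation shows that $K$ is their stack.

\begin{lemma}\label{stack}
The energy $E(K)=\sum_{i=0}^{k-1}F(w_i)$ depends only on the stack $K$ and not on the choice of its sheets. In particular $E(K+K')=E(K)+E(K')$.
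\end{lemma}

\begin{proof}
By \eqref{sheets}, sorted sheets are determined by $K$. So it is enough to sort the sheets without changing $K$ or $\sum F(w_i)$. For $k=1$ they are already sorted.

For $k\ge2$ and $0\le i<k$, consider the move that replaces each pair $(w_{i+lk},w_{i+1+lk})$, $l\in\Z$, by its minimum and its maximum. By modularity it preserves $\sum F(w_i)$. At each point it either does nothing or exchanges the values, so it preserves $K$. (For $i=k-1$ the exchange turns $(w_0,w_{k-1})$ into $(w_{k-1}-1,w_0+1)$.)

At a point $x$, count the pairs $i<j$ with $w_i(x)>w_j(x)$, modulo the shift $(i,j)\mapsto(i+k,j+k)$. This number is bounded on $\Ob$, because $w_i(x)-i/k$ is bounded in $i$ and $x$. Each exchange lowers it by one. Applying the $k$ moves in succession makes at least one exchange at every point where the values are not sorted. Finitely many such rounds therefore sort the sheets everywhere.
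\end{proof}

Given $\bv=(v_1,\dots,v_m)\in\mathcal D^m$, we say that $G\in C^1(\R^m)$ is a \emph{mean} for $\bv$ if
$$G(y+t\one)=G(y)+t\quad\forall y,t,\qquad\qquad\partial_jG(\bv(x))\ge0\quad\forall x\in\Ob,\ \forall j .$$
The first condition implies $\sum_j\partial_jG=1$.

\begin{prop}[Packing inequality]\label{packing}
If $G_1,\dots,G_q$ are means for $\bv\in\mathcal D^m$, then
$$\sum_{\alpha=1}^qF(G_\alpha(\bv))\le\sum_{j=1}^m\Big(\max_{x\in\Ob}\sum_{\alpha=1}^q\partial_jG_\alpha(\bv(x))\Big)F(v_j).$$
\end{prop}

\begin{proof}
We may replace $G_\alpha$ by $(1-\delta)G_\alpha+\frac\delta m\sum_jy_j$ and let $\delta\to0$ at the end. So assume $\partial_jG_\alpha(\bv)>0$ on $\Ob$. Let $c_j$ be any number larger than the $j$-th maximum. By compactness there is $r>0$ such that, for all $x\in\Ob$,
\begin{equation}\label{tube}
\partial_jG_\alpha\ge0,\qquad\sum_\alpha\partial_jG_\alpha\le c_j
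\end{equation}
on the convex set $U_x=\bv(x)+\R\one+[-r,r]^m$.

Fix integers $M\ge1$ and $n\ge2/r$, and put $M_j=\lceil Mc_j\rceil+q$. For $z\in\Z^m$ define
$$h_\alpha(z)=\lfloor Mn\,G_\alpha(z/n)\rfloor\quad(1\le\alpha\le q),\qquad h_0(z)=\sum_jM_jz_j-\sum_{\alpha=1}^qh_\alpha(z).$$
If $z\le z'$ componentwise and $z/n,z'/n\in U_x$, then $h_\alpha(z)\le h_\alpha(z')$ for $0\le\alpha\le q$. For $\alpha\ge1$ this is clear from \eqref{tube}. For $\alpha=0$ and $z\ne z'$ it follows from
$$\sum_{\alpha=1}^q\big(h_\alpha(z')-h_\alpha(z)\big)\le M\sum_jc_j(z_j'-z_j)+q\le\sum_jM_j(z'_j-z_j).$$

The function
$$Z_j(x,t)=\lfloor n(t+v_j(x))\rfloor=\sum_{i=0}^{n-1}\lfloor t+v_j(x)+\tfrac in\rfloor$$
is a stack with energy $nF(v_j)$. Set $K_\alpha=h_\alpha(Z_1,\dots,Z_m)$ for $0\le\alpha\le q$. We claim that each $K_\alpha$ is a stack.

It is right continuous in $t$. When $t$ increases by $1$, it increases by $Mn$ if $\alpha\ge1$, and by $n(\sum_jM_j-Mq)$ if $\alpha=0$. The last number is positive since $\sum_jc_j>q$. Now suppose that
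$$|\bv(x)-\bv(x')|_\infty\le r/2,\qquad t'\ge t+|\bv(x)-\bv(x')|_\infty .$$
Then $Z(x,t)\le Z(x',t')$, and both vectors lie in $nU_x$. Hence $K_\alpha(x,t)\le K_\alpha(x',t')$. Taking $x'=x$ shows that $K_\alpha$ is nondecreasing in $t$, so \eqref{sheets} defines functions $w_i^\alpha$. Taking $t=-w_i^\alpha(x)$, and then exchanging $x$ and $x'$, gives
$$|w^\alpha_i(x)-w^\alpha_i(x')|\le|\bv(x)-\bv(x')|_\infty\qquad\hbox{whenever }|\bv(x)-\bv(x')|_\infty\le r/2 .$$
Thus $w_i^\alpha\in V$, which proves the claim. When $V=\wi$ we also have $\|Dw_i^\alpha\|_\infty\le\max_j\|Dv_j\|_\infty$.

Since $\sum_{\alpha=0}^qK_\alpha=\sum_jM_jZ_j$ and $E(K_0)\ge0$, Lemma \ref{stack} gives
$$\sum_{\alpha=1}^q\sum_{i=0}^{Mn-1}F(w_i^\alpha)\le n\sum_jM_jF(v_j).$$
For each $\alpha\ge1$ choose $i$ minimizing $F(w^\alpha_i)$, and let $u_n^\alpha=w_i^\alpha-\frac i{Mn}$. Then
$$\sum_\alpha F(u_n^\alpha)\le\sum_j\frac{M_j}MF(v_j).$$
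On $U_x$ the function $G_\alpha$ is $1$-Lipschitz for $|\cdot|_\infty$. Hence $|\frac1{Mn}K_\alpha(x,t)-t-G_\alpha(\bv(x))|\le\frac2n$, and \eqref{sheets} yields $\|u_n^\alpha-G_\alpha(\bv)\|_\infty\le\frac2n$. So $u_n^\alpha\to G_\alpha(\bv)$ in $V$. Let $n\to\infty$, then $M\to\infty$, and finally let each $c_j$ decrease to the $j$-th maximum.
\end{proof}

The choice $q=1$, $G(y)=\theta y_1+(1-\theta)y_2$ gives the following.

\begin{cor}\label{convex}
$F$ is convex.
\end{cor}

We now distribute the energy of each function over $\Ob$ so that a local Jensen inequality holds.

\begin{prop}[Energy measures]\label{measures}
There are measures $m_v$, $v\in\mathcal D$, with $m_v(\Ob)=F(v)$, such that
\begin{equation}\label{jensen}
F(G(\bv))\le\sum_j\int\partial_jG(\bv)\,dm_{v_j}
\end{equation}
for every finite list $\bv$ of distinct elements of $\mathcal D$ and every mean $G$ for $\bv$.
\end{prop}

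\begin{proof}
The families $(m_v)$ with the prescribed masses form a convex set, compact in the product of the weak$^*$ topologies. Each inequality \eqref{jensen} defines a closed subset. It therefore suffices to satisfy finitely many of them. After adding dummy variables, these correspond to means $G_1,\dots,G_q$ for one list $\bv$. The values $F(G_\alpha(\bv))$ are finite by Proposition \ref{packing}.

As the measures vary, the vectors
$$\Big(\sum_j\int\partial_jG_\alpha(\bv)\,dm_{v_j}-F(G_\alpha(\bv))\Big)_{\alpha=1,\dots,q}$$
fill a compact convex set $Y\subset\R^q$. Suppose that $Y$ misses $[0,\infty)^q$. Then there is $\theta\in[0,\infty)^q$ with $\theta\cdot y<0$ on $Y$. Since $Y$ is compact, we may take $\theta$ rational, and then integer. Choose $m_{v_j}=F(v_j)\delta_{x_j}$, where $x_j$ maximizes $\sum_\alpha\theta_\alpha\partial_jG_\alpha(\bv)$. This contradicts Proposition \ref{packing} for the family in which $G_\alpha$ is repeated $\theta_\alpha$ times.
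\end{proof}

Fix such a family $(m_v)$. The next result turns each affine minorant of $F$ into a local one.

\begin{prop}[Calibrations]\label{calib}
Assume that $F$ is nondegenerate. Let $\nu$ be a sequentially continuous linear functional on $V$, and let $b\in\R$ satisfy $\nu-b\le F$. Then there are an $\R^N$-valued measure $T$ and a signed measure $c$ with the following properties.
\begin{enumerate}
\item $\nu(z)=\int Dz\cdot dT$ for all $z\in C^1$, and $c(\Ob)\le b$.
\item For $v\in\mathcal D$, the pairing
$$\langle[T,Dv],\phi\rangle=\nu(\phi v)-\int v\,D\phi\cdot dT,\qquad\phi\in C^1,$$
is a signed measure, and $[T,Dv]-c\le m_v$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\ell_i=u_*+u_{\xi_i}\in\mathcal D$ be the functions in \eqref{ND}. By affine independence there are vectors $\pi_{\ell_0},\dots,\pi_{\ell_N}\in\R^N$ with $\sum_i(t+\xi_i\cdot x)\pi_{\ell_i}=x$ for all $(x,t)$. Put $\pi_v=0$ for the other $v\in\mathcal D$. Then
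\begin{equation}\label{pi}
\sum_v\pi_v=0,\qquad\sum_vv(x)\pi_v=x .
\end{equation}
Consider triples $(z,\phi,\psi)$, where $z\in C^1$, $\psi\in C(\Ob;\R^N)$, and $\phi=(\phi_v)_{v\in\mathcal D}$ is a finitely supported family in $C^1$ with sum $1$. To such a triple we associate
$$u=z+\sum_v\phi_vv,\qquad\zeta=Dz+\sum_vv\,D\phi_v,\qquad\theta_v=\phi_v+\pi_v\cdot(\zeta+\psi).$$
Call the triple admissible if all $\theta_v\ge0$ on $\Ob$. These quantities depend linearly on the triple. Hence
$$h(\psi)=\inf\Big\{\sum_v\int\theta_v\,dm_v-\nu(u):\ (z,\phi,\psi)\hbox{ admissible}\Big\}$$
is a convex function on $C(\Ob;\R^N)$.

We claim that $h(0)\ge-b$. Let $(z,\phi,0)$ be admissible. Let $\bv$ list the $\ell_i$ and all $v$ with $\phi_v\ne0$, and define
$$G(y)=z(\pi y)+\sum_v\phi_v(\pi y)\,y_v,\qquad\hbox{where }\pi y=\sum_vy_v\pi_v .$$
By \eqref{pi} we have $G(y+t\one)=G(y)+t$, $G(\bv)=u$ and $\partial_vG(\bv)=\theta_v$. So $G$ is a mean for $\bv$, and \eqref{jensen} gives $\sum_v\int\theta_v\,dm_v\ge F(u)\ge\nu(u)-b$. This proves the claim.

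For $\|\psi\|_\infty$ small, the choice $z=0$, $\phi_{\ell_i}=\frac1{N+1}$ is admissible. Thus $h$ is bounded above near $0$ and finite at $0$, and it has a subgradient $T$ there. For every admissible triple,
$$\sum_v\int\theta_v\,dm_v-\nu(u)\ge-b+\int\psi\cdot dT .$$
Take for $\phi$ a partition of unity, let $z$ be arbitrary, and put $\psi=-\zeta$. We obtain
\begin{equation}\label{partition}
\nu(z)-\int Dz\cdot dT+\sum_v\langle[T,Dv]-m_v,\phi_v\rangle\le b .
\end{equation}
Since $z$ ranges over a linear space, $\nu(z)=\int Dz\cdot dT$.

By Lemma \ref{grad}(4), $[T,Dv]$ is a signed measure when $v$ is Lipschitz, in particular for $v=\ell_0$. For any other $v\in\mathcal D$, use \eqref{partition} with $\phi_v=\varphi$ and $\phi_{\ell_0}=1-\varphi$. This bounds $\langle[T,Dv],\varphi\rangle$ from above, uniformly for $0\le\varphi\le1$ on $\Ob$. Replacing $\varphi$ by $1-\varphi$ bounds it from below. So $[T,Dv]$ is a signed measure.

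By approximation, \eqref{partition} now extends to finite Borel partitions. Hence the least upper bound of finitely many of the measures $[T,Dv]-m_v$ has total mass at most $b$. These upper bounds form an increasing net with bounded masses. It converges in total variation to the required measure $c$.
\end{proof}

\section{The proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{abstract}]
(1) A functional of the form \eqref{repI} is modular by Lemma \ref{grad}(2). It is $\wq$-l.s.c. by Lemma \ref{grad}(1) and the lemmas of Mazur and Fatou.

Conversely, let $F$ be modular and $\wq$-l.s.c. By Corollary \ref{convex} and \eqref{KS}, it is convex and $w^*$-l.s.c. So it is the supremum of its $w^*$-continuous affine minorants. The space $(\wi,w^*)$ is a countable union of compact metrizable sets, hence hereditarily Lindel\"of. Countably many minorants therefore suffice:
\begin{equation}\label{dual}
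F=\sup_{k\ge1}(\nu_k-b_k).
\end{equation}
Let $T_k,c_k$ be given by Proposition \ref{calib}. Choose one measure $\mu$ such that $T_k=\sigma_k\mu$ and $c_k=\gamma_k\mu$ for all $k$, with Borel densities. Define the convex integrand
\begin{equation}\label{defg}
g(x,\xi)=\sup_k\big(\sigma_k(x)\cdot\xi-\gamma_k(x)\big)^+ .
\end{equation}
By Lemma \ref{grad}(4), $[T_k,Du]=(\sigma_k\cdot D_\mu u)\mu$ for every $u\in\wi$. Hence
$$\int g(x,D_\mu u)\,d\mu\ge\sup_k\big(\nu_k(u)-c_k(\Ob)\big)\ge F(u).$$
If $F(u)<+\infty$, then $(\sigma_k\cdot D_\mu u-\gamma_k)\mu\le m_u$ for all $k$. So $g(x,D_\mu u)\mu\le m_u$, and the integral is at most $m_u(\Ob)=F(u)$.

(2) A functional of the form \eqref{repS} is sup-modular by Lemma \ref{grad}(2). The indicators of its sublevel sets have the form \eqref{repI}, so it is $\wq$-l.s.c.

For the converse put $\lambda_0=\inf F$. For each rational $\lambda>\lambda_0$, part (1) represents the indicator of $\{F\le\lambda\}$ by some $\mu_\lambda$ and $g_\lambda$. Take $\mu\ne0$ with $\mu_\lambda\ll\mu$ for all such $\lambda$. Let $C_\lambda(x)=\{g_\lambda(x,\cdot)=0\}$ where $d\mu_\lambda/d\mu>0$, and $C_\lambda(x)=\R^N$ elsewhere. By Lemma \ref{grad}(3),
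$$F(u)\le\lambda\iff D_\mu u(x)\in C_\lambda(x)\quad\hbox{for $\mu$-a.e. }x .$$
Define
$$g(x,\xi)=\lambda_0\vee\sup\{\lambda\in\mathbb Q:\ \lambda>\lambda_0,\ \xi\notin C_\lambda(x)\}.$$
For real $t\ge\lambda_0$, the set $\{g(x,\cdot)\le t\}=\bigcap_{\lambda>t}C_\lambda(x)$ is closed and convex. The two sides of \eqref{repS} are at least $\lambda_0$ and have the same sublevel sets for all such $t$. Hence they are equal.
\end{proof}

\begin{proof}[Proof of Theorems \ref{integral}(1) and \ref{supremal}]
By Proposition \ref{stable}, the $\Gamma(\tau_\infty)$-limits and the envelopes for $\tau_\infty$ and $\wq$ are modular, or sup-modular. They are also $\wq$-l.s.c. They have convex sublevel sets by Corollary \ref{convex}, applied in the supremal case to the indicators of these sets. By \eqref{KS} the envelope for $w^*$ equals the one for $\wq$. Theorem \ref{abstract} now applies.
\end{proof}

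\begin{proof}[Proof of Theorem \ref{integral}(2)]
Since $F$ is convex and $\tau_\infty$-l.s.c., the functionals $\nu_k$ in \eqref{dual} can be taken $\tau_\infty$-continuous. We use the representation \eqref{defg} that comes from this choice. Set
$$g_n(x,\xi)=\max_{k\le n}(\sigma_k(x)\cdot\xi-\gamma_k(x))^+,\qquad J_n(z)=\int g_n(x,Dz)\,d\mu\quad(z\in C^1).$$
Choose $(u_j)$ so that the points $(u_j,F(u_j))$ are dense in the graph of $F$ over $\{F<+\infty\}$, for the uniform norm.

If $z_i\in C^1$ and $z_i\ws u_j$, then $\sigma_k\cdot Dz_i\rightharpoonup\sigma_k\cdot D_\mu u_j$ in $L^1(\mu)$ for each $k$. By Mazur's lemma there are $z_{j,n}\in C^1$ with
$$\|z_{j,n}-u_j\|_\infty\le\tfrac1n,\qquad J_n(z_{j,n})\le F(u_j)+\tfrac1n .$$

Since $\partial\Om$ is Lipschitz, there is a smooth vector field $Y$ such that $\Psi_\e={\rm id}+\e Y$ maps $\Ob$ into $\Om$ for small $\e>0$. Let $\rho_\e$ be an even mollifier whose radius is less than both $\e$ and ${\rm dist}(\Psi_\e(\Ob),\partial\Om)$. Define $R_\e w=(\rho_\e*w)\circ\Psi_\e$ and
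$$f_{n,\e}(x,\xi)=\int g_n\big(y,D\Psi_\e(y)^T\xi\big)\,\rho_\e(x-\Psi_\e(y))\,d\mu(y).$$
By Jensen's inequality, for $w\in\wi$ and $k\le n$,
\begin{equation}\label{lower}
I_{f_{n,\e}}(w)\ge J_n(R_\e w)\ge\nu_k(R_\e w)-b_k .
\end{equation}
The Lipschitz constant of $g_n(y,\cdot)$ is $\mu$-integrable, so $I_{f_{n,\e}}(z)\to J_n(z)$ as $\e\to0$ for $z\in C^1$. Fix $\e_n\le\frac1n$ such that $I_{f_{n,\e_n}}(z_{j,n})\le F(u_j)+\frac2n$ for $j\le n$.

The integrand $f_{n,\e_n}$ is convex and uniformly Lipschitz in $\xi$. Mollify it in $\xi$ with an even kernel and add a small multiple of $|\xi|^2$. This gives $f_n\ge f_{n,\e_n}$ with the stated regularity, and we can keep $I_{f_n}(z_{j,n})\le F(u_j)+\frac3n$ for $j\le n$.

If $w_n\to u$ uniformly, then $R_{\e_n}w_n\to u$ uniformly. By \eqref{lower} and \eqref{dual}, $\liminf I_{f_n}(w_n)\ge F(u)$. The $\Gamma$-upper limit is l.s.c. and is at most $F$ at each $u_j$. By the choice of $(u_j)$ it is at most $F$ everywhere.
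\end{proof}

\begin{proof}[Proof of Theorem \ref{homog}]
We work with the quantity $s_\eta$, which involves no boundary values. A quantity of this kind is used for uniformly convex integrands in \cite{AS}.

\smallskip\noindent{\bf Step 1: ergodic limits.}
By the measurable projection theorem, $s_\eta(\cdot,Q)$ is measurable for the completion of $\mathbb P$. It is stationary. It is subadditive in $Q$, because competitors can be restricted to subrectangles. For $|\eta|\le M$,
$$\int_Q\big(\eta\cdot\xi_0-W(\vartheta_x\omega,\xi_0)\big)dx\le s_\eta(\omega,Q)\le\int_Qa_M(\vartheta_x\omega)\,dx .$$
Thus $\int_Qa_M(\vartheta_x\omega)\,dx-s_\eta(\omega,Q)$ is a nonnegative superadditive process with expectation at most $C|Q|$. The Akcoglu--Krengel theorem \cite{AK} (see also \cite{DMM}) shows that $\Lambda(\eta)$ exists and is finite, and that for each cube $Q$, almost surely,
\begin{equation}\label{erg}
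\sup_{u}\Big\{\int_Q\eta\cdot Du\,dx-F_\e^\omega(u,Q)\Big\}=\e^Ns_\eta(\omega,Q/\e)\longrightarrow|Q|\Lambda(\eta).
\end{equation}
The function $\Lambda$ is convex and $\Lambda(0)\le0$, so $W_{\rm hom}\ge0$.

Fix $\omega$ such that \eqref{erg} holds for all rational $\eta$ and all rational cubes. By convexity it then holds for all $\eta$. By Birkhoff's theorem we may also assume that $a_M(\vartheta_{x/\e}\omega)$ converges weakly in $L^1_{loc}$ for every $M$. We drop $\omega$ from the notation, and let $\e$ run through an arbitrary sequence tending to $0$.

\smallskip\noindent{\bf Step 2: the lower bound.}
Let $B$ be bounded and open, and let $F_\e(u_\e,B)\le C$. By \eqref{superlin}, for measurable $B'\subset B$,
$$\int_{B'}|Du_\e|\,dx\le\frac1M\Big(C+\int_{B'}a_M(\vartheta_{x/\e}\omega)\,dx\Big).$$
So the gradients are equi-integrable. If $u_\e\to u$ in $L^1(B)$, then $u\in W^{1,1}(B)$ and $Du_\e\rightharpoonup Du$ in $L^1$. For finitely many disjoint rational cubes $Q_i\subset B$ and any $\eta_i$, \eqref{erg} gives
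$$\liminf F_\e(u_\e,B)\ge\sum_i\int_{Q_i}\big(\eta_i\cdot Du-\Lambda(\eta_i)\big)dx .$$
The supremum over the $\eta_i$ is $\sum_i|Q_i|W_{\rm hom}(\bar\xi_i)$, where $\bar\xi_i$ is the average of $Du$ on $Q_i$. Take finer and finer dyadic cubes. Lebesgue's theorem and Fatou's lemma give $\liminf F_\e(u_\e,B)\ge F_{\rm hom}(u,B)$.

\smallskip\noindent{\bf Step 3: affine functions.}
Fix a rational cube $Q\supset\overline A$. By the Urysohn property we may pass to a subsequence along which $F_\e(\cdot,Q)$ $\Gamma$-converges in $L^1(Q)$ to some $F$. This limit is invariant under adding constants and satisfies
\begin{equation}\label{submod}
F(u\vee v)+F(u\wedge v)\le F(u)+F(v).
\end{equation}

It is also convex. Indeed, let $u_\e,v_\e$ be recovery sequences for $u,v$. Let $\beta_\e$ be the piecewise affine function with $\beta_\e(0)=0$ whose slope is alternately $1$ and $0$ on the intervals $(k\e,(k+1)\e)$. The functions
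$$v_\e+\beta_\e(u_\e-v_\e)\qquad\hbox{and}\qquad u_\e-\beta_\e(u_\e-v_\e)$$
both converge to $\frac{u+v}2$. Their gradients are almost everywhere a permutation of $(Du_\e,Dv_\e)$. Hence $2F(\frac{u+v}2)\le F(u)+F(v)$, and $F$ is l.s.c.

So $\varphi(\xi)=F(u_\xi)/|Q|$ is convex and l.s.c. By Step 2, $\varphi\ge W_{\rm hom}$, whence $\varphi^*\le\Lambda$.

Let $\Lambda$ be differentiable at $\eta$, and put $\xi=D\Lambda(\eta)$. Take almost maximizers $u_\e$ in \eqref{erg} with mean zero. By \eqref{superlin} with $M>2|\eta|$ their energies are bounded. A subsequence therefore converges to some $u$, weakly in $W^{1,1}(Q)$ and strongly in $L^1(Q)$. We get
$$F_{\rm hom}(u,Q)\le F(u)\le\int_Q\big(\eta\cdot Du-\Lambda(\eta)\big)dx .$$
Thus Fenchel's inequality is an equality almost everywhere, and $Du\in\partial\Lambda(\eta)=\{\xi\}$. Consequently $\varphi(\xi)\le\eta\cdot\xi-\Lambda(\eta)$, and so $\varphi^*(\eta)\ge\Lambda(\eta)$. The finite convex functions $\varphi^*$ and $\Lambda$ agree on a dense set, hence everywhere. We conclude that $\varphi=W_{\rm hom}$.

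\smallskip\noindent{\bf Step 4: general functions.}
Let $C=\{W_{\rm hom}<+\infty\}$ and $\mathcal G=\{u:F(u)=F_{\rm hom}(u,Q)<+\infty\}$. By Step 3, $\mathcal G$ contains the affine functions with slope in $C$. It is stable under $\vee$ and $\wedge$: this follows from \eqref{submod}, since $F\ge F_{\rm hom}(\cdot,Q)$ and $F_{\rm hom}$ satisfies \eqref{submod} with equality. For $u\in\mathcal G$, Step 2 on $Q\setminus\overline A$ shows that a recovery sequence on $Q$ satisfies $\limsup F_\e(u_\e,A)\le F_{\rm hom}(u,A)$.

A continuous piecewise affine function on a closed convex domain is a finite maximum of finite minima of its affine pieces \cite{O}. The upper bound on $A$ therefore holds for all piecewise affine functions with slopes in $C$. It remains to approximate by such functions, in $L^1$ and in energy, any $u$ with $F_{\rm hom}(u,A)<+\infty$.

Dilate $u$ about a point of $A$ and mollify. By Jensen's inequality, this reduces the problem to a function $u$ which is smooth on a convex neighbourhood of $\overline A$, with $Du\in C$. Let $\bar\xi$ lie in the relative interior of $C$, and let $\bar\xi+L$ be the affine hull of $C$. After a convex combination with $u_{\bar\xi}$, we may assume that $Du$ lies in the relative interior of $C$, where $W_{\rm hom}|_C$ is continuous.

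Now $u-u_{\bar\xi}$ depends only on the orthogonal projection of $x$ onto $L$. Interpolate it on fine regular triangulations of $L$ and add back $u_{\bar\xi}$. The resulting functions are piecewise affine, their slopes lie in $\bar\xi+L$, and they converge to $u$ in $W^{1,\infty}(A)$. Their slopes thus eventually lie in $C$, and their energies converge.
\end{proof}

\section{Further results}\label{further}

The gradient $D_\mu$ is defined only for Lipschitz functions. The calibrations also describe the energy of functions that are merely continuous, with no assumption that Lipschitz functions are dense in energy.

\begin{thm}\label{cont}
Let $F:C(\Ob)\to[0,+\infty]$ be modular, nondegenerate and l.s.c. Then there are signed measures $\nu_k,c_k$ and vector measures $T_k$, with $-{\rm div}\,T_k=\nu_k$ in $\R^N$, such that for all $u\in C(\Ob)$
\begin{equation}\label{repC}
F(u)=\sup\Big\{\sum_k\langle[T_k,Du]-c_k,\phi_k\rangle:\ (\phi_k)\hbox{ a partition of unity}\Big\}.
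\end{equation}
If $F(u)<+\infty$, each $[T_k,Du]-c_k$ is a signed measure, and $F(u)$ is the mass of their least upper bound.
\end{thm}

\begin{proof}
By Corollary \ref{convex} and separability, \eqref{dual} holds with signed measures $\nu_k$. Take $T_k,c_k$ from Proposition \ref{calib}. The partition consisting of $\phi_k=1$ alone gives the value $\nu_k(u)-c_k(\Ob)\ge\nu_k(u)-b_k$. If $F(u)<+\infty$, all the measures $[T_k,Du]-c_k$ lie below $m_u$, whose mass is $F(u)$.
\end{proof}

We deduce a compactness theorem in the usual setting of $L^1$-convergence. The idea of making recovery sequences converge uniformly comes from the work of Briane and Casado-D\'\i az on planar diffusion energies \cite{BC}.

\begin{cor}\label{compact}
Let $f_n:\Om\times\R^N\to[0,+\infty]$ be Borel, with $f_n(x,\xi)\ge\alpha|\xi|^p-\beta$ for some $\alpha>0$ and $\beta\in\R$. Let $\sup_n\int_\Om f_n(x,\xi_i)\,dx<+\infty$ for $N+1$ affinely independent slopes $\xi_i$. Assume either that $p>N$, or that $p>N-1\ge1$ and $f_n(\cdot,0)=0$. Define $I_{f_n}$ by the integral on $W^{1,1}(\Om)$, and by $+\infty$ on the rest of $L^1(\Om)$.

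Then a subsequence $\Gamma$-converges in $L^1(\Om)$. The limit has the form \eqref{repI} on $\wi$ and the form \eqref{repC} on $C(\Ob)$. For $p>N$ it equals $+\infty$ outside $C(\Ob)$.
\end{cor}

\begin{proof}
Let $F$ be the $\Gamma$-limit of a subsequence. Its restrictions to $C(\Ob)$ and $\wi$ are nondegenerate and uniformly l.s.c. By Theorems \ref{abstract} and \ref{cont}, we only need to show that they are modular. The construction in Proposition \ref{stable} works for bounded Sobolev functions $a_n,b_n$ and continuous limits. So it suffices to find, for $u\in C(\Ob)$ with $F(u)<+\infty$, a recovery sequence converging in $L^\infty$.

Any recovery sequence $u_n$ is eventually bounded in $W^{1,p}(\Om)$. For $p>N$, Morrey's embedding proves both the claim and the last assertion of the corollary.

In the other case, extend $u_n-u$ to $\R^N$, with fixed compact support, as a sequence bounded in $W^{1,p}$ and tending to $0$ in $L^p$. Fix $h>0$. By Fubini's theorem we can choose, for each $n$, a translate of the cubic grid of mesh $h$ so that the traces on its hyperplanes are bounded in $W^{1,p}$ and tend to $0$ in $L^p$. Since $p>N-1$, the supremum $\delta_n$ of their absolute values tends to $0$.

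In each cell $Q$, truncate $u_n$ at the levels $\inf_{Q\cap\Om}u-\delta_n$ and $\sup_{Q\cap\Om}u+\delta_n$. The traces on $\partial Q\cap\Om$ do not change, so the new function is in $W^{1,p}(\Om)$. Its energy is no larger, because $f_n(\cdot,0)=0$. It differs from $u$ by at most $\delta_n$ plus the oscillation of $u$ on a cell. A diagonal argument with $h\to0$ ends the proof.
\end{proof}

For $p=2$ and $N=3$, nonlocal terms can appear in the limit (see \cite{M}). So the condition $p>N-1$ cannot be dropped.

\section{Some examples and counterexamples}\label{examples}

\subsection{A singular measure is needed}

\begin{ex}\label{ex1}
Let $\Om=(-1,1)^2$ and $f(x,\xi)=|\xi|\,(1-|x_2||\xi|)^+$. We claim that, for all three topologies,
$$\Gamma_\tau(S_f)(u)=R(u):=\|\partial_1u(\cdot,0)\|_{L^\infty(-1,1)} .$$
Restricting to the strip $\{|x_2|<\delta\}$ gives $S_f(u)\ge(1-\delta\|Du\|_\infty)R(u)$. Hence $S_f\ge R$, and $R$ is l.s.c. for the three topologies.

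Conversely, put $s(t)={\rm sign}(t)(|t|-\delta)^+$ and
$$u_{\delta,k}(x)=u(x_1,s(x_2))+\big(\delta^{-1}+\|Du\|_\infty\big)\,{\rm dist}\big(s(x_2),\tfrac1k\Z\big).$$
In the strip we have $|Du_{\delta,k}|\le R(u)$. Outside it we have $|Du_{\delta,k}|\ge1/\delta$, so $f(x,Du_{\delta,k})=0$. Thus $S_f(u_{\delta,k})\le R(u)$. Letting $k\to\infty$ and then $\delta\to0$, both weakly$^*$, proves the claim.

So \eqref{repS} holds with $\mu$ the length measure on $\{x_2=0\}$. Suppose instead that $R=S_g$ for some $g$. Outside any strip, $u=x_1$ agrees with a Lipschitz function vanishing on $\{x_2=0\}$. Hence $g(x,e_1)\le0$ almost everywhere, although $R(x_1)=1$. The same argument applies to the integral functional whose integrand is the indicator of $\{f\le\frac12\}$.
\end{ex}

\subsection{Nondegeneracy cannot be omitted}

\begin{ex}
By Whitney's example \cite{W}, there are an arc $J\subset\Om\subset\R^2$ and $w\in C^1$ such that $Dw=0$ on $J$ but $w$ is not constant on $J$. Let $f_n(x,\cdot)$ be the indicator of $\{0\}$ if ${\rm dist}(x,J)<\frac1n$, and let $f_n(x,\cdot)=0$ otherwise.

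The $\Gamma(\tau_\infty)$-limit $F$ of both $I_{f_n}$ and $S_{f_n}$ is the indicator of the set of functions that are constant on $J$. If $u=0$ on $J$, a recovery sequence is ${\rm sign}(u)(|u|-C/n)^+$ with $C$ large.

Suppose that $F$ had the form \eqref{repI} or \eqref{repS}. Since $F(0)=0$ and $D_\mu w=0$ on $J$, we would have $g(x,D_\mu w)\le0$ $\mu$-a.e. on $J$. The same would hold off $J$, where $w$ locally agrees with functions vanishing on $J$. This would give $F(w)\le0$, whereas $F(w)=+\infty$.
\end{ex}

\subsection{Homogenization does not commute with convexification}

\begin{ex}\label{ex3}
This example follows an idea in \cite{GPP}. Let $U\subset\R^2$ be a periodic open set containing a dense family of horizontal lines and a dense family of vertical lines. Assume that its complement has volume fraction $\theta>0$. Let $W(y,\cdot)$ be the indicator of the closed unit disc for $y\in U$, and let $W(y,\xi)=(|\xi|^2-4)^2$ otherwise. Theorem \ref{homog} applies with $\Sigma$ the torus.

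A function of finite energy on a square lies in $W^{1,4}$, so it is continuous. It is $1$-Lipschitz along the chosen lines, hence along all horizontal and vertical lines. Therefore $|Du|^2\le2$, and $W_{\rm hom}\ge4\theta$ everywhere. On the other hand $W^{**}(\cdot,0)=0$, so $(W^{**})_{\rm hom}(0)=0$.
\end{ex}

\end{document}
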